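# Contraction of Planar Filippov Systems under Constant Inputs: A Markus–Yamabe Theorem and an Exact Piecewise Affine Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction tests for Filippov solutions of piecewise smooth (PWS) systems usually ask for one norm that suits all modes and all switching manifolds. This paper shows that no such norm is needed in the plane. It treats finitely many smooth modes whose switching curves meet at nonzero angles, under a mild regularity assumption on the jumps. Four pointwise conditions are imposed: the modes have Hurwitz Jacobians, the jumps are compressive, the sliding rates are negative, and the velocities at each intersection form a positively oriented convex polygon. Under these conditions, any equilibrium attracts all Filippov solutions, and the system is then contracting on bounded sets. This extends the planar Markus–Yamabe theorem to discontinuous vector fields. For piecewise affine systems on arbitrary finite polygonal partitions of $\mathbb R^2$, the conditions are necessary and sufficient for contraction on bounded sets under every constant input.

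## 1. Introduction

In a contracting system, the distance between two solutions decays exponentially and in proportion to its initial value (Lohmiller and Slotine, 1998). For PWS systems, one would like to deduce this property from the behavior of the individual modes and of the sliding motions between them.

Results of this kind are known for piecewise affine (PWA) systems with a common quadratic Lyapunov function (Pavlov et al., 2007), for continuous PWS systems (di Bernardo et al., 2014), and for planar sliding motions (di Bernardo and Liuzza, 2013). Fiore et al. (2016) treat two modes by bounding one matrix measure $\mu$ on both Jacobians and on the jump matrix $(f_+-f_-)\nabla H$. Liu et al. (2025), whose work is the starting point here, extend the test to several switching manifolds. In the plane they admit one intersection, provided that solutions cross it and that $f_1+f_3=f_2+f_4$ holds there. With their quadratic norms, the direction of every jump is prescribed by the normal of the manifold (Fiore et al., 2016, Lemma 1). Burden et al. (2018) allow mode-dependent norms, but exclude sliding and accumulating switching times.

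For smooth planar systems, norms can be avoided. If the Jacobian is Hurwitz everywhere, an equilibrium is globally attracting. This was conjectured by Markus and Yamabe (1960), reduced to an injectivity problem by Olech (1963), and proved by Feßler (1995), Glutsyuk (1995) and Gutierrez (1995). The statement remains true for the continuous matching of two planar linear systems, but Hurwitz modes do not suffice when the matching is discontinuous (Llibre and Zhang, 2021; Braga et al., 2025; see also Mello and Santana, 2025).

This paper identifies what must be added to Hurwitz modes in the discontinuous case. Sec. 2 states the regularity assumption and four pointwise conditions. Secs. 3 and 4 study solutions near one switching manifold and near an intersection, including sliding, grazing and accumulating switches. Sec. 5 proves that the conditions give contraction on bounded sets whenever an equilibrium exists (Theorem 1). Sec. 6 proves that, for planar PWA systems, they characterize contraction on bounded sets under all constant inputs, with no genericity assumption (Theorem 2). Sec. 7 gives examples, including systems to which the matrix measure test applies in no norm. The restriction to $\mathbb R^2$ cannot be removed: in $\mathbb R^3$, the continuous matching of two Hurwitz linear systems can be unstable (Carmona et al., 2006).

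## 2. Planar PWS Systems and Filippov Solutions

Consider
$$\dot x=F(x)+u,\qquad F(x)=f_i(x)\ \text{ for }x\in\mathcal S_i,\quad i=1,\dots,N,\tag{1}$$
with a constant input $u\in\mathbb R^2$. The sets $\mathcal S_i$ are the components of the complement of finitely many switching curves, called *edges*. Each $f_i$ is smooth ($C^\infty$) near $\bar{\mathcal S}_i$.

Along an edge, $\tau$ is a unit tangent and $n$ a unit normal. The mode on the side to which $n$ points is $f_+$, the other is $f_-$, and the *jump* is $d=f_+-f_-$. The rotation by $\pi/2$ is denoted by $R$, so that $\det(v,w)=Rv\cdot w$. The open disc of radius $r$ about the origin is $D_r$.

**Assumption 1.** Each edge is a closed set and a smoothly embedded segment, half-line or line. Edges meet only at common endpoints, called *vertices*, where their tangent rays are distinct. Each edge is of one of two types:

- a *continuous edge*, on which $d\equiv0$;
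- a *jump edge*, on which $d=\alpha g$ for a smooth, nowhere vanishing vector $g$ and a smooth scalar $\alpha$ that is positive except possibly at the endpoints.

Every PWA system on a finite polygonal partition satisfies Assumption 1 once the isolated zeros of the jumps are declared vertices. On an edge that ends at such a zero, $g$ is taken constant. On the other jump edges, $g=d$.

### 2.1 Filippov Convention

Let $\mathcal F(x)=\operatorname{co}\{f_i(x):x\in\bar{\mathcal S}_i\}$. A *solution* is an absolutely continuous curve with $\dot x\in\mathcal F(x)+u$ almost everywhere. An *equilibrium* is a point with $0\in\mathcal F(x)+u$.

The following facts are standard (Filippov, 1988, §§7, 8, 14).

- Solutions exist locally, and uniform limits of solutions of mollified fields are solutions.
- Forward uniqueness implies continuous dependence on the initial state.
- On a circle without equilibria, all continuous fields whose values at $x$ lie within $\eta$ of $\operatorname{co}\mathcal F(x+D_\eta)+u$ have the same winding number if $\eta$ is small. This number is stable under small perturbations. If the enclosed equilibria are isolated, it is the sum of their indices.

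**Definition 1.** System (1) is *contracting on bounded sets* if its solutions exist for all $t\ge0$ and there is $c>0$ with the following property. For each bounded set there is $K$ such that any two solutions starting in it satisfy
$$|x_a(t)-x_b(t)|\le Ke^{-ct}|x_a(0)-x_b(0)|,\qquad t\ge0.\tag{2}$$
Both constants may depend on $u$.

### 2.2 The Contraction Conditions

On a jump edge, define the *sliding rates*
$$\kappa_\pm=\frac{\det(g,Df_\pm\tau)}{\det(g,\tau)}.\tag{3}$$
Thus $Df_\pm\tau-\kappa_\pm\tau$ is a multiple of $g$. The conditions are as follows.

**(C1) Modes.** $\operatorname{tr}Df_i<0$ and $\det Df_i>0$ on $\bar{\mathcal S}_i$.

**(C2) Jumps.** $n\cdot g<0$ on every jump edge.

**(C3) Sliding.** $\kappa_+<0$ and $\kappa_-<0$ on every jump edge, with one exception. At an endpoint where $d\ne0$, let $\tau$ point into the edge. One of the two rates may vanish there, provided that the corresponding vector $Df_\pm\tau$ points strictly into its own side, that is, $\pm n\cdot Df_\pm\tau>0$.

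**(C4) Intersections.** At every vertex $p$ and for every edge issuing from it, with $\tau$ pointing into the edge and $n=R\tau$,
$$\det\big(d(p),\,w-f_+(p)\big)\ge0\qquad\text{for all }w\in\mathcal F(p).$$

Condition (C4) says that a counterclockwise tour of the modes at $p$ carries the velocities $f_i(p)$ counterclockwise around the boundary of their convex hull, which may be degenerate.

The conditions do not involve $u$. They are also preserved when $F$ is replaced by $F-sx$ with $s>0$, since the jumps do not change while the eigenvalues and sliding rates decrease by $s$.

In Secs. 3–5, Assumption 1 and (C1)–(C4) hold, and $u$ is absorbed into $F$. The letters $C,c$ denote positive constants that may change between occurrences.

## 3. Solutions near a Single Switching Manifold

Parametrize an edge by arclength as $\gamma(y)$. For a continuous edge, put $g=-n$ and $\alpha=0$. By (C2),
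$$x=\gamma(y)-z\,g(y)$$
defines local coordinates in which the $+$ side is $z>0$ and the jump is $-\alpha\,\partial_z$. Equip these coordinates with the inner product whose squared norm is $y^2+Mz^2$, where $M>0$.

Consider a convex coordinate region that contains only these two modes. For points $a,b$ off the edge, integration along the segment between them gives
$$\langle F(a)-F(b),a-b\rangle=\int_0^1\big\langle DF(b+\theta(a-b))(a-b),a-b\big\rangle\,d\theta-M\alpha|z_a-z_b|.\tag{4}$$
The last term occurs only if the segment crosses the edge, and $\alpha$ is evaluated at the crossing. Taking limits and convex combinations yields
$$\langle w_a-w_b,a-b\rangle\le L\|a-b\|^2\tag{5}$$
for all Filippov velocities $w_a,w_b$ of the two modes. Hence solutions are forward unique, and depend locally Lipschitz continuously on their initial states, as long as they avoid vertices. This is Filippov's one-sided Lipschitz argument.

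The $y$-components of $f_+$ and $f_-$ agree on the edge, so all motions along the edge obey one scalar equation. If $(1-\lambda)f_-+\lambda f_+$ vanishes at $\gamma(0)$, this equation is
$$\dot y=\kappa_\lambda y+O(y^2),\qquad \kappa_\lambda=(1-\lambda)\kappa_-+\lambda\kappa_+.\tag{6}$$

Now fix any point and take it as the origin. By splitting an edge or adding continuous edges, regard it as a vertex with at least two edges. This does not affect (C1)–(C4). On each edge issuing from the origin, let $\tau$ point outward and put $n=R\tau$.

For a unit vector $e$, let $\mathcal F_e$ be the segment $[f_-(0),f_+(0)]$ if $e$ is the tangent of an edge. Otherwise let $\mathcal F_e=\{f_i(0)\}$, where $f_i$ is the mode of the sector containing the direction $e$.

**Lemma 1.** If the origin is an equilibrium, then $se\notin\mathcal F_e$ for all $s>0$ and all unit vectors $e$.

*Proof.* If all jumps vanish at the origin, then $\mathcal F(0)=\{0\}$. Otherwise, number the edges with $d_k:=d(0)\ne0$ counterclockwise, with tangent angles $\theta_1<\dots<\theta_m<\theta_{m+1}=\theta_1+2\pi$. Put $\xi_k=Rd_k$.

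Condition (C2) gives $\xi_k\cdot\tau_k>0$. Condition (C4) with $w=0$ gives $\xi_k\cdot v\le0$ for all $v\in\mathcal F_{\tau_k}$. This settles the case $e=\tau_k$.

Choose arguments $\beta_k$ of $\xi_k$ with $|\beta_k-\theta_k|<\pi/2$. The differences $\delta_k=\beta_{k+1}-\beta_k$ exceed $-\pi$ and sum to $2\pi$. By (C4), $\det(d_k,d_{k+1})\ge0$, so $\sin\delta_k\ge0$. Thus $\delta_k\in[0,\pi]\cup\{2\pi\}$. The value $2\pi$ would make all jumps positive multiples of each other, although they sum to zero. Hence $0\le\delta_k\le\pi$.

Let $e$ have angle $\theta\in(\theta_k,\theta_{k+1})$, and suppose $\mathcal F_e=\{se\}$ with $s>0$. The vector $se$ belongs to both $\mathcal F_{\tau_k}$ and $\mathcal F_{\tau_{k+1}}$. Therefore $\xi_k\cdot e\le0$ and $\xi_{k+1}\cdot e\le0$, which forces
$$\beta_k+\pi/2\le\theta\le\beta_{k+1}-\pi/2.$$
It follows that $\delta_k=\pi$ and $e=-d_k/|d_k|$.

Condition (C4) for these two edges now confines $\mathcal F(0)$ to a line. All $\delta_j$ are then $0$ or $\pi$, so the jumps reverse direction exactly twice. Consequently $se$ maximizes $d_k\cdot w$ over $w\in\mathcal F(0)$. This contradicts $d_k\cdot se<0$ and $0\in\mathcal F(0)$. □

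Let $\varphi_t$ denote the solution map. For a solution $x:[0,T]\to\mathbb R^2$ that avoids vertices, define
$$\Lambda=\limsup_{a\to x(0)}\frac{|\varphi_T(a)-x(T)|}{|a-x(0)|}.$$
The estimates to be proved are
$$\Lambda\le Ce^{-cT},\qquad\text{and}\qquad |x(T)|\le Ce^{-cT}|x(0)|\ \text{ if the origin is an equilibrium.}\tag{7}$$
A concatenation of $j$ solutions satisfying (7) satisfies it with $C^j$ in place of $C$.

**Lemma 2.** Every direction $e$ has an open angular neighborhood in which all solutions sufficiently close to the origin satisfy (7) with uniform constants. If the origin is an equilibrium and $0\notin\mathcal F_e$, these solutions also satisfy $T\le C|x(0)|$.

*Proof.* Suppose first that $0\notin\mathcal F_e$. Some linear function is then monotone along solutions at a rate bounded away from zero. Thus $T$ is bounded, and (5), or smoothness of the mode, bounds $\Lambda$.

If moreover the origin is an equilibrium, Lemma 1 shows that $\mathcal F_e$ is disjoint from the closed ray through $e$. Hence there is a linear function $\ell$ with $\ell(e)>0$ and $\ell<0$ on $\mathcal F_e$. In a narrow sector, $\ell(x)$ is comparable to $|x|$ and $\dot\ell\le-c$. This gives the bounds on $|x(T)|$ and $T$.

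Suppose next that $0\in\mathcal F_e$. If $e$ is not tangent to an edge, (7) follows from a quadratic Lyapunov function of the Hurwitz matrix $Df_i(0)$. Otherwise, use the edge coordinates in the cone $|z|<\delta y$, $y<r_0$, with $\delta,r_0$ small. Put $\zeta=z/y$. Inequality (5) also holds with $b=0$ and $w_b=0$, so (7) holds on time intervals of bounded length.

Classify the two sides of the edge.

- If $f_\pm(0)\ne0$, this vector is a positive multiple of $\mp\partial_z$. Then $\mp\dot\zeta\ge c$ on that side, which is called *incoming*.
- If $f_\pm(0)=0$, then $\dot\zeta=b_\pm+O(\delta+r_0)$, where $b_\pm$ is the $z$-component of $Df_\pm(0)\tau$. The side is *incoming*, *neutral* or *outgoing* according as $\pm b_\pm$ is negative, zero or positive.

If both modes vanish at the origin, then $b_+-b_-=-\alpha'(0)\le0$. An outgoing side therefore always faces an incoming one. In that case $\dot\zeta$ has a fixed sign and is bounded away from zero, so $T$ is bounded and the claim follows.

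If no side is outgoing, let $Z$ be the union of the edge and the neutral sides. Every solution in the cone enters $Z$ within a bounded time and remains in $Z$ as long as it remains in the cone. It suffices to show that solutions in $Z$ contract towards each other and towards the origin.

Suppose there is a neutral side. Its Jacobian at the origin is upper triangular, with negative diagonal by (C1). For large $M$, the associated quadratic form is negative definite near the origin. If both sides are neutral, (4) gives (5) with $L<0$. If only the $+$ side is neutral, the velocities in $Z=\{z\ge0\}$ are $f_++\theta\alpha\,\partial_z$ with $\theta\ge0$, where $\theta=0$ off the edge. The additional term contributes nonpositively to the left side of (5), so again $L<0$. The $-$ side is symmetric.

Finally, suppose both sides are incoming. The edge is then a jump edge, and the motion in $Z$ is (6). By (C3), $\kappa_\lambda<0$ unless $\lambda\in\{0,1\}$ selects an exceptional side. Such a side would be outgoing. Hence $\kappa_\lambda<0$, which completes the proof. □

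## 4. Solutions near Intersecting Switching Manifolds

A solution may circle an intersection infinitely often. The constants of Lemma 2 must then be prevented from accumulating. The distinction between rotating and non-rotating dynamics made below is familiar from stability tests for planar conewise linear systems (Iwatani and Hara, 2004).

**Lemma 3.** There are $r_0,C,c>0$ such that every solution in $D_{r_0}\setminus\{0\}$ satisfies (7).

*Proof.* A *section* is a curve issuing from the origin, inside the sector of one mode $f$, that is crossed transversally and in one direction only near the origin. Put $A=Df(0)$. The ray through $e$ is a section if $\det(e,f(0))\ne0$, or if $f(0)=0$ and $\det(e,Ae)\ne0$.

If $f(0)=0$ and $A$ is a multiple of the identity, then in polar coordinates $\dot\theta=O(r)$ and $\dot r=-ar+O(r^2)$ with $a>0$. The curves $\theta=\arg e\pm\sqrt r$ are then sections, and their orientations are opposite.

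Sections thus exist in all but finitely many directions. Choose finitely many, so close together that each closed cell between neighbors lies in a neighborhood from Lemma 2.

If sections of both orientations exist, include one of each. A solution then crosses each section at most once, and (7) follows by concatenation. This happens in the following two situations.

- The origin is not an equilibrium. Then $\det(e,w)>0$ on $\mathcal F(0)$ for some $e$, and sections near $e$ and $-e$ have opposite orientations.
- Some but not all $f_i(0)$ vanish. By (C2), the two modes adjacent to a maximal block of vanishing modes point towards that block.

It remains to treat the case in which all sections have the same orientation. The origin is then an equilibrium, and either all or none of the $f_i(0)$ vanish. Fix a straight section $\Pi$ with direction $e$. A *revolution* is a passage from $\Pi$ to $\Pi$. Any part of a revolution satisfies (7) with constants $C_1,c_1$, which remain valid when $r_0$ is decreased.

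*Case 1: all $f_i(0)$ vanish, and some $A_i=Df_i(0)$ has an eigenvector $e'$ in its closed sector of directions.*

Choose $\Pi$ in another sector. In sector $i$,
$$|\dot\theta|\le C\big(|\theta-\arg e'|+r_0\big).$$
Each revolution traverses this sector from edge to edge, and its angle comes within $O(r_0)$ of $\arg e'$. By Gronwall's inequality, it lasts at least a time $T_0$ that tends to infinity as $r_0\to0$. Choose $r_0$ with $C_1\le e^{c_1T_0/2}$. Concatenation gives (7) with rate $c_1/2$.

*Case 2: all $f_i(0)$ vanish, and there is no such eigenvector.*

The conewise linear system $\dot x=A_ix$ rotates and crosses all edges transversally. Its solution from $e$ returns to $\Pi$ at a point $qe$ after a time $T_1$. Let $Y$ be the derivative of its time-$T_1$ map at $e$, and let $A$ be the matrix of the sector containing $\Pi$.

Homogeneity gives $Ye=qe$, and time invariance gives $YAe=qAe$. The vectors $e$ and $Ae$ are independent, so $Y=qI$.

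By Liouville's formula and the saltation formula, $\det Y$ is $\exp\int\operatorname{tr}A_i\,dt$ times the ratios of the normal speeds after and before the crossings. These ratios lie in $(0,1]$ by (C2). Hence $q<1$.

As $r\to0$, the modes and edges of the rescaled field $r^{-1}F(rx)$ converge in $C^1$ on annuli to those of the conewise linear system. The duration, radius ratio and derivative of the revolution from $re$ therefore tend to $T_1$, $q$ and $qI$. This proves (7).

*Case 3: no $f_i(0)$ vanishes.*

No segment $\mathcal F_\tau$ contains zero, since its two sides would provide sections of opposite orientations. By Lemma 2, the solution from $re$ returns to $\Pi$ or reaches the origin within time $Cr$.

Let $P(r)$ be the return radius, with $P(r)=0$ if the origin is reached first. The radius bound for parts of revolutions shows that $P$ is continuous, also at its zeros, and that $P(0+)=0$. Measure position on $\Pi$ by the flux
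$$m(r)=\int_0^r|\det(e,F(se))|\,ds,$$
whose derivative is bounded above and away from zero.

Since $0\in\mathcal F(0)$, some edge $E$ has $d(0)\ne0$. Cut the disc along $\Pi$, continue the field slightly past both banks, and multiply it by $1+\delta$ on the part traversed after $E$. This only reparametrizes solutions. For small $\delta>0$, the normal jump across $E$ stays negative. The modified field thus has nonpositive distributional divergence, by (C1) and (C2).

Mollify this field near one revolution, apply the divergence theorem between two neighboring orbits, and let the mollification radius tend to zero. For nearby $r,r'$ with $P(r)>0$, the result is
$$|m(P(r))-m(P(r'))|\le q\,|m(r)-m(r')|,\qquad q=(1+\delta)^{-1}.\tag{8}$$
By continuity of $P$, (8) holds for all small $r,r'$, including $r'=0$. Successive return radii therefore decay geometrically. It follows that $|x(T)|\le C|x(0)|$ and that $T$ is bounded.

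It remains to bound $\Lambda$. Let a second solution start at a sufficiently small distance $h$ from $x(0)$. By (8), the $j$-th intersections of the two solutions with $\Pi$ differ by at most $Cq^jh$. The return time has a uniformly bounded pointwise Lipschitz constant, because $\Lambda\le C_1$ for one revolution and the speed across $\Pi$ is bounded below. The accumulated difference of the crossing times is thus at most $Ch\sum_jq^j$. Hence $\Lambda\le C$, and (7) follows because $T$ is bounded. □

**Lemma 4.** Solutions are forward unique. Near every point, $\varphi_t$ is Lipschitz uniformly for small $t\ge0$. Every equilibrium has a neighborhood on which (2) holds, is isolated, and has index $1$.

*Proof.* Suppose the origin is not an equilibrium. Some linear function $\ell$ satisfies $\dot\ell\ge1$ near it. Solutions starting in the half-plane $\ell>0$ avoid the origin for a uniform short time. Integrating Lemma 3 along segments shows that $\varphi_t$ is Lipschitz on this half-plane near the origin.

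Two solutions starting within $h$ of the origin lie in the half-plane after time $O(h)$, at distance $O(h)$ from each other. They therefore stay $O(h)$ apart. In particular, the solution from the origin is unique.

For general $a,b$ near the origin, Lemma 3 bounds the length of $\varphi_t([a,b])$ by $C|a-b|$ until this curve first meets the origin. At that time both endpoints lie within $C|a-b|$ of the origin, and the preceding estimate applies.

Now suppose the origin is an equilibrium. By the radius bound in (7), no solution leaves it, and nearby solutions remain in $D_{r_0}$ and converge to it. On a segment $[a,b]$, the continuous map $\varphi_t$ has pointwise Lipschitz constant at most $Ce^{-ct}$ wherever it does not vanish. This gives (2).

On a small circle, $(\varphi_t(x)-x)/t$ does not vanish for any $t>0$. It approximates $\mathcal F$ for small $t$ and is homotopic to $-x$ for large $t$. The index is therefore $1$. □

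## 5. Global Contraction in $\mathbb R^2$

The global argument uses the following published result.

**Lemma 5** (Gutierrez and Sarmiento, 2003). Let $X:\mathbb R^2\setminus\bar D_\sigma\to\mathbb R^2$ be $C^1$. If, for some $\epsilon>0$, no eigenvalue of any $DX(x)$ lies in $(-\epsilon,\infty)$, then $X$ is injective outside some larger disc.

Because this lemma concerns only a neighborhood of infinity, the field never has to be regularized at an intersection. The shift by $-sx$ in the next proof is borrowed from Fernandes et al. (2004).

**Lemma 6.** There is at most one equilibrium.

*Proof.* The first step constructs a smooth approximation $X$ of $F$ with Hurwitz Jacobian on the plane minus the vertices.

Along the interior of a jump edge, use normal coordinates $x=\gamma(y)+z\,n(y)$. In a layer $|z|\le\varepsilon(y)$, replace $F$ by
$$X_0=(1-\lambda)f_-+\lambda f_+,\qquad \lambda=\tfrac12\big(1+z/\varepsilon(y)\big).$$
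This is the regularization of Sotomayor and Teixeira (1996) with variable width. Put $A_\lambda=(1-\lambda)Df_-+\lambda Df_+$ and $\tilde n=\nabla z-(z/\varepsilon)\varepsilon'\nabla y$. Then
$$\operatorname{tr}DX_0=\operatorname{tr}A_\lambda+\frac{\tilde n\cdot d}{2\varepsilon},\qquad \det DX_0=\det A_\lambda+\frac{\tilde n^T\operatorname{adj}(A_\lambda)d}{2\varepsilon}.$$
On the interior of the edge, $n\cdot d<0$ and $n^T\operatorname{adj}(A_\lambda)d=\kappa_\lambda\,(n\cdot d)>0$ for all $\lambda\in[0,1]$. Hence $DX_0$ is Hurwitz in the layer once $\varepsilon$ and $|\varepsilon'|$ lie below a suitable positive continuous function of $y$. A partition of unity provides such a width, with each layer avoiding the other layers and edges. Put $X_0=F$ outside the layers.

The map $X_0$ is continuous and piecewise smooth, with pieces separated by disjoint curves. On such a curve, the two Hurwitz Jacobians differ by a matrix of rank at most one. Trace and determinant are affine on the segment joining them, so this segment consists of Hurwitz matrices.

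Take a locally finite partition of unity $\chi_j$ and mollifications $X_j$ of $X_0$, and set $X=\sum_j\chi_jX_j$. Then
$$DX=\sum_j\chi_jDX_j+\sum_j(X_j-X_0)\nabla\chi_j^T.$$
The first sum is an average of nearby Jacobians of $X_0$, and the second can be made as small as desired locally. For sufficiently small mollification radii, $DX$ is therefore Hurwitz everywhere. On a prescribed circle avoiding the vertices, $X$ can also be made to approximate $\mathcal F$ as closely as desired.

Suppose now that $F$ has two equilibria. Their indices are nonzero, so $F-sx$ has at least two equilibria for small $s>0$. This field satisfies (C1)–(C4). By Lemma 4, all its equilibria are isolated and have index $1$.

Choose a circle that contains none of them and encloses all vertices and at least two equilibria. For a sufficiently close approximation $X$, the winding number of $X-sx$ on this circle is at least $2$. The zeros of $X-sx$ outside the circle have positive Jacobian determinant, so the winding number is at least $2$ on every larger circle without zeros.

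All eigenvalues of $DX-sI$ have real part below $-s$. By Lemma 5, $X-sx$ maps large circles onto Jordan curves, whose winding numbers lie in $\{-1,0,1\}$. This is a contradiction. □

**Theorem 1.** Let Assumption 1 and (C1)–(C4) hold. For every constant $u$, the solutions of (1) are forward unique and there is at most one equilibrium. If an equilibrium exists, it attracts every solution and (1) is contracting on bounded sets. An equilibrium exists for every $u$ if $\operatorname{dist}(0,\mathcal F(x))\to\infty$ as $|x|\to\infty$.

*Proof.* The first assertions are Lemmas 4 and 6. Let the origin be an equilibrium. Its basin of attraction $\mathcal B$ is open and contains $\bar D_{4\eta}$ for some $\eta>0$. The proof that $\mathcal B=\mathbb R^2$ adapts the flux argument of Olech (1963). His orthogonal trajectories are replaced by a smooth transversal field.

*Step 1: a transversal field.* For all sufficiently small $w$, the field $F-w$ has an equilibrium in $D_\eta$, because the index is $1$. By Lemma 6 it has no other. Hence there is $\rho>0$ with $\operatorname{dist}(0,\mathcal F(x))>\rho$ for $|x|\ge\eta$.

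Convexity, upper semicontinuity and a partition of unity now give a smooth field $V$ on $\mathbb R^2$ with
$$|V|\le1,\qquad \det(w,V(x))>\rho\quad\text{for }w\in\mathcal F(x),\ |x|\ge\eta.\tag{9}$$
Let $\psi_s$ be its flow.

*Step 2: the basin has no boundary.* Suppose $p\in\partial\mathcal B$, and let $M$ bound $|F|$ near $p$. In a flow box of $V$ at $p$, the transversal coordinate is monotone along solutions at a rate bounded away from zero. Take a point of $\mathcal B$ close to $p$, and advance whichever of the two points lags in that coordinate. This produces points $a\in\mathcal B$ and $b\notin\mathcal B$ near $p$ with
$$b=\psi_{s_0}(a),\qquad M|s_0|<\rho\eta/2.$$
Let $T$ be the first time at which $|\varphi_T(a)|=3\eta$, and let $\mathcal K$ be the closed $3\eta/2$-neighborhood of $\varphi_{[0,T]}(a)$.

The distributional divergence of $F$ has density $\operatorname{tr}Df_i$ in the modes and line density $n\cdot d$ on the edges (compare Melin, 2005). Every mollification $G$ of $F$ therefore satisfies $\operatorname{div}G\le0$. For a small mollification radius, $\det(G,V)>\rho$ on $\mathcal K$, and the solution $a_G(t)$ of $G$ from $a$ stays within $\eta/2$ of $\varphi_t(a)$ on $[0,T]$.

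The map $\Phi(t,s)=\psi_s(a_G(t))$ sends $[0,T]\times[-\eta,\eta]$ into $\mathcal K$, and
$$\det D\Phi=\det D\psi_s\cdot\det(G,V)(a_G(t))>0.$$
The pullback of $G$ under $\Phi$ has $t$-component $\det(G,V)(\Phi)/\det D\Phi$. This is at least a constant $\nu>0$ that does not depend on the mollification radius.

The orbit of $G$ from $b$ thus lifts to a graph $s(t)$. It does not meet the orbit $s=0$. Apply Stokes' theorem to the pullback of the form $\det(G,\cdot)$ on the region between these two orbits. The form vanishes along both, so
$$\rho|s(t)|\le\Big|\int_0^{s(t)}\det(G,V)(\Phi(t,s))\,ds\Big|\le\Big|\int_0^{s_0}\det(G,V)(\Phi(0,s))\,ds\Big|\le M|s_0|.$$
Hence $|s(t)|<\eta/2$ throughout. The solution of $G$ from $b$ remains in $\mathcal K$ and reaches $\bar D_{4\eta}$ within time $T/\nu$. Letting the mollification radius tend to zero gives a Filippov solution from $b$ that reaches $\bar D_{4\eta}$. This contradicts $b\notin\mathcal B$. Thus $\mathcal B=\mathbb R^2$.

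*Step 3: contraction.* By stability and compactness, all solutions from a given closed disc lie, after a common time, in the neighborhood of the equilibrium on which (2) holds. Until that time they stay in a compact set. Finitely many applications of the local Lipschitz estimate in Lemma 4 bound the Lipschitz constant of $\varphi_t$ on the disc up to that time. Combining the two estimates gives (2), with a rate independent of the disc.

*Step 4: existence.* The set of inputs that admit an equilibrium is nonempty. It is open because the index is $1$. If $\operatorname{dist}(0,\mathcal F(x))\to\infty$, it is also closed, because $\mathcal F$ has a closed graph. It is then all of $\mathbb R^2$. □

**Remark 1.** For continuous PWS systems, (C2)–(C4) are void. Hurwitz modes and the existence of an equilibrium then suffice, on any partition satisfying Assumption 1. With a single mode, one recovers the planar Markus–Yamabe theorem for smooth fields. This is not an independent proof of that theorem, since Lemma 5 rests on the same circle of ideas.

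## 6. Necessity and Piecewise Affine Systems

A constant input can place an equilibrium at any point. This makes each of the four conditions visible in the dynamics.

**Lemma 7.** Let Assumption 1 hold, and let (1) be contracting on bounded sets for every constant $u$. Then $Df_i$ is Hurwitz on $\mathcal S_i$, (C2) holds wherever $d\ne0$, and (C4) holds. If (C1) holds, then (C3) holds wherever $d\ne0$.

*Proof.* By (2), solutions are forward unique and all equilibria are exponentially stable. Taking $u=-f_i(p)$ with $p\in\mathcal S_i$ shows that $Df_i(p)$ is Hurwitz. For the other assertions, let $p$ be a point of an edge with $d(p)\ne0$.

*(C2).* If $n\cdot d(p)>0$, a suitable input makes both modes point away from the edge at a nearby interior point. This contradicts uniqueness.

If $n\cdot d(p)=0$, choose $u$ so that both normal velocities vanish at $p$. Take an interior point of the edge at a small distance $y>0$ from $p$. Near it, the normal speeds are at most $Cy$. Two solutions starting on opposite sides, at distance $h\ll y^2$ from that point, stay in their modes for a time $h/(2Cy)$. During this time they separate by at least $ch/y-2h$. For small $y$ this contradicts (2).

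*(C3).* For $0<\lambda<1$, take $u=-(1-\lambda)f_-(p)-\lambda f_+(p)$. By (C2), sliding occurs near $p$, and (6) forces $\kappa_\lambda<0$. Hence $\kappa_\pm\le0$, and they do not both vanish.

Suppose $\kappa_-=0$. By (C1), $Df_-\tau$ is a nonzero multiple of $g$, so $n\cdot Df_-\tau\ne0$. Suppose this number is positive for a tangent $\tau$ pointing from $p$ into the edge. Then $u=-f_-(p)$ produces sliding for small $y>0$ with $\dot y=O(y^2)$, which contradicts exponential stability.

At an interior point both signs of $\tau$ are available, so $\kappa_-<0$. At an endpoint, only the exception in (C3) remains. The argument for $\kappa_+$ is symmetric.

*(C4).* Let $p$ be a vertex, with the conventions of (C4), and put $\xi=Rd(p)$. Let $w_0$ be the midpoint of $[f_-(p),f_+(p)]$. If (C4) fails for this edge, some $w\in\mathcal F(p)$ satisfies $\xi\cdot(w-w_0)<0$.

For small $\epsilon>0$, the input $u=-w_0-\epsilon(w-w_0)$ makes $p$ an equilibrium and produces sliding on the edge near $p$. The sliding velocity at $p$ is $s\tau$, where
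$$s\,\xi\cdot\tau=-\epsilon\,\xi\cdot(w-w_0)>0.$$
Since $\xi\cdot\tau>0$ by (C2), a second solution leaves $p$ along the edge. This contradicts uniqueness. □

**Theorem 2.** Let $f_i(x)=A_ix+a_i$ on an arbitrary finite polygonal partition of $\mathbb R^2$. Then (1) is contracting on bounded sets for every constant input $u\in\mathbb R^2$ if and only if (C1)–(C4) hold. In that case, for each $u$, all solutions converge to a unique equilibrium.

*Proof.* Assume contraction for every $u$. The Jacobians are constant, so Lemma 7 gives (C1) and (C4), and it gives (C2) and (C3) wherever $d\ne0$. On an edge whose jump vanishes at an endpoint, $g$ is constant. Then $n\cdot g$ and $\kappa_\pm$ are constant as well, so (C2) and (C3) also hold at that endpoint.

Conversely, assume (C1)–(C4). Each $A_i$ is invertible. On an unbounded jump edge, $((1-\lambda)A_-+\lambda A_+)\tau\ne0$ for all $\lambda\in[0,1]$, since $\kappa_\lambda<0$ at an interior point. Hence $\operatorname{dist}(0,\mathcal F(x))\to\infty$, and Theorem 1 applies. □

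**Remark 2.** For PWA systems, $n\cdot g$ and $\det(g,A_\pm\tau)$ are affine along each edge. The test therefore consists of finitely many sign checks, with no search for a norm.

The inequalities of Liu et al. (2025), imposed on all of $\mathbb R^2$, give a global one-sided Lipschitz bound with negative constant, as in (4). For planar PWA systems they thus imply (C1)–(C4), by Theorem 2. A common norm does have an advantage when it exists: it yields constants that are global and independent of $u$, which Theorems 1 and 2 do not assert.

## 7. Examples

Consider the relay system
$$\dot x=Ax-B\operatorname{sgn}(x)+u,\tag{10}$$
where the sign acts componentwise and the columns $B_1,B_2$ of $B$ are nonzero. It has four modes and two intersecting switching lines. By Theorem 2, it is contracting on bounded sets for every constant $u$ if and only if $A$ is Hurwitz and
$$b_{11}>0,\quad b_{22}>0,\quad b_{11}a_{22}<b_{21}a_{12},\quad b_{22}a_{11}<b_{12}a_{21},\quad \det B\ge0.\tag{11}$$
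The first two inequalities are (C2), the next two are (C3), and the last is (C4).

### 7.1 Example 1

Let $A=-I$ and $B=\begin{bmatrix}1&k\\-k&1\end{bmatrix}$. Then (11) holds for every $k$.

The matrix measure test requires $\mu(-B_ie_i^T)\le0$ for $i=1,2$. This would make the projections
$$\Pi_i=\lim_{t\to\infty}e^{-tB_ie_i^T}=I-B_ie_i^T$$
nonexpansive. However, $\Pi_2\Pi_1e_1=-k^2e_1$. For $|k|>1$, the system is therefore contracting on bounded sets for all constant inputs, although the matrix measure test fails in every norm.

### 7.2 Example 2

Let $A=-I$ and $B=\begin{bmatrix}1&2\\2&1\end{bmatrix}$. All modes and all sliding motions along the edges contract at rate $1$. All jumps are compressive, and $f_1+f_3=f_2+f_4$ holds for the modes in cyclic order. Only (C4) fails.

For $u=0$, both $(1,-1)^T$ and $(-1,1)^T$ are stable equilibria. Contracting modes and contracting sliding motions are thus not sufficient without a condition at the intersections.

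## 8. Conclusion

For planar PWS systems satisfying Assumption 1 and possessing an equilibrium, contraction on bounded sets follows from pointwise conditions on the modes, the jumps, the sliding motions and the intersections. Neither a common norm nor a crossing assumption is needed. For planar PWA systems, the same conditions decide contraction on bounded sets under all constant inputs exactly. Time-varying inputs, and the question of when the constant $K$ can be chosen uniformly on the whole plane, are not treated here.
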